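# An Exact Dominant Truth Serum for Many Outcomes and an Unknown Prior

Claude

*Autonomous unpublished manuscript*

This paper concerns the elicitation of probabilistic predictions that can never be verified. Our question is: *What must a mechanism designer know, and how many tasks must she use, to make truthful prediction an exactly dominant strategy?* The dominant truth serum of Liu and Chen treats binary events with a known prior, using large numbers of tasks and agents. We allow any number $C$ of outcomes and a designer who knows only that the prior lies in a set $\Pi$. Signals are conditionally independent, and each agent uses one strategy on all tasks. We prove that an exact dominant truth serum exists if and only if some polynomial ranks every prior in $\Pi$ strictly above all of its relabelings. If $d$ is the least degree of such a polynomial, three agents and $8C+d$ tasks suffice. Two agents never suffice, and any number of agents needs at least $\max\{d,C/2\}$ tasks. The optimal number of tasks is therefore $\Theta(C+d)$. In particular, $8C+1$ tasks are enough when the designer knows only the order of the outcomes' frequencies. Every misreport, including a relabeling, is strictly penalized once two other agents report informatively. Finally, one additional report per agent reduces the number of tasks to four for every $C$.

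## 1 INTRODUCTION

A clinic asks doctors for the probabilities of several diagnoses, and a platform asks workers how likely an image is to belong to each of several classes. If the correct answer is eventually observed, a strictly proper scoring rule makes honesty optimal for each agent, whatever the others do [Gneiting and Raftery, 2007]. If it is never observed, payments must be computed from the reports alone. Honesty is then usually only an equilibrium.

Liu and Chen [2018] proposed the *dominant truth serum* (DTS) to close this gap. DTS estimates the error rates of a random peer's report and removes the resulting bias from a proper scoring rule. Their main theorem (Theorem 4.5) concerns binary events with a known, non-uniform prior. Its proof assumes that the peers' average report is informative by some margin. The required numbers of tasks and agents grow as that margin shrinks and as the prior approaches uniformity. For general Lipschitz scores the guarantee is approximate.

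The margin, however, is determined by the peers' strategies. Many tasks also have more than two outcomes, and their prior is rarely known. This leads to our question:

*For which states of knowledge about the prior can a fixed finite mechanism make truthful prediction exactly dominant?*

We characterize these states of knowledge for every number $C$ of outcomes. To the set $\Pi$ of priors that the designer considers possible, we attach its *orientation degree* $d(\Pi)$. This is the least degree of a polynomial that is larger at each prior in $\Pi$ than at any relabeling of it. Our results are as follows.

- Three agents and $8C+d(\Pi)$ tasks suffice, with bounded payments and no margin or error term (Theorem 4.4).
- Every exact dominant truth serum needs at least three agents and $\max\{d(\Pi),C/2\}$ tasks (Theorem 5.1). None exists when $d(\Pi)=\infty$.
- If each agent also announces the second moments of his predictions, four tasks suffice whenever any number does (Theorem 6.1).

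In the setting of Liu and Chen, Theorem 4.4 uses three agents and seventeen tasks, and the designer needs to know only which outcome is more common.

Our mechanism does not estimate the peers' error rates. Two peers are used to evaluate polynomials in the scored agent's own mean reports, and their strategies affect only a nonnegative multiplier. The agent's own predictions supply the names of the outcomes. The main work is to ensure that he cannot profit by distorting those names.

Section 2 gives the model, and Section 3 shows what two peers can measure. Section 4 constructs the mechanism. Section 5 proves the lower bounds, Section 6 treats the additional report, and Section 7 discusses limitations.

### 1.1 Related work

The closest work is DTS and its later versions [Liu and Chen, 2018, Liu et al., 2022]. The later versions make explicit that agents use one strategy on all tasks, and they reduce the designer's knowledge of a binary prior to one bit. They continue to rely on estimating error rates from a large sample.

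Peer prediction began with Prelec [2004] and Miller et al. [2005], and its multi-task form with Dasgupta and Ghosh [2013]. Kong [2020] obtained exact dominance for *signals* with $2C$ tasks by paying an unbiased estimate of a squared determinant, and Kong [2022] found further such mechanisms. For two agents, Aznag et al. [2026] showed that $2C$ is optimal for binary signals, and Kong [2026] did so in general. These mechanisms pay a relabeled report as much as a truthful one, and they do not elicit numerical posteriors. Their lower bounds do not cover our setting, which has real-valued reports and arbitrarily many conditionally independent agents. Kong and Schoenebeck [2019] showed that relabelings cannot be excluded without some knowledge of the prior. Our characterization says how much knowledge is needed.

For predictions, Kong and Schoenebeck [2018] make truthfulness an equilibrium when the prior is known, and Zheng et al. [2021] study when strict equilibria exist.

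We borrow several tools. Paying a polynomial through an unbiased estimator [Halmos, 1946] and neutralizing peers with an even power of a determinant follow Kong [2020]. Lemma 3.2 is a denominator-free form of a spectral identity for latent class models [Chang, 1996, Anandkumar et al., 2012]. The cubic $3s^2-2s^3$ is the purification polynomial of McWeeny [1960]. Our first-order corrections are in the spirit of orthogonal scores [Chernozhukov et al., 2018]. Gram determinants have been used to score data by Chen et al. [2025].

## 2 OUR MODEL

Write $\Delta$ for the probability simplex in $\mathbb R^C$, $e_x$ for its vertices and $\mathbf 1$ for the all-ones vector. Norms and inner products are Euclidean for vectors and Frobenius for matrices. A permutation $\sigma$ of $[C]$ acts linearly by $\sigma e_x=e_{\sigma(x)}$.

### 2.1 Model of information

There are $N\ge2$ agents and $K$ independent, identically distributed tasks. A task has an outcome $y\in[C]$, where $C\ge2$, drawn from a prior $\pi$ with full support. Agent $i$ observes a signal $s_i$ from a finite set. Signals are independent given $y$. Their alphabets and distributions may differ between agents.

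Agent $i$'s *prediction* is $p_i=\mathbb E[e_y\mid s_i]\in\Delta$. Put
$$G_i^*=\mathbb E[p_ip_i^\top],\qquad \delta_i^*=\det G_i^*.$$
We assume that signals are *informative*: $\delta_i^*>0$, or equivalently, the possible values of $p_i$ span $\mathbb R^C$. For $C=2$ this says only that $s_i$ is not independent of $y$.

### 2.2 Model of elicitation with peer reports

*2.2.1 Strategies and mechanisms.* On each task agent $i$ reports some $a_i\in\Delta$. A strategy is a randomized map from his signal to his report, applied independently on every task with private randomness. It is *truthful* if $a_i=p_i$ almost surely.

Let $A_j$ be the column-stochastic matrix whose column $x$ is $\mathbb E[a_j\mid y=x]$. Agent $j$ *reports informatively* if $A_j$ is invertible. A truthful agent does, because then $A_j\operatorname{diag}(\pi)=G_j^*$.

A mechanism maps all reports to payments, and agents maximize their expected payments. The mechanism may randomize and ignore reports, so random task assignments are covered.

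*2.2.2 Knowledge of the mechanism designer.* The designer knows a nonempty set $\Pi$ of full-support priors that contains $\pi$. She knows nothing further about the signal distributions.

**Definition 2.1.** A polynomial $H$ *orients* $\Pi$ if
$$H(\pi)>H(\sigma\pi)\qquad\text{for all }\pi\in\Pi\text{ and all }\sigma\ne\mathrm{id}.$$
The *orientation degree* $d(\Pi)$ is the least degree of such an $H$, or $\infty$ if there is none. The set $\Pi$ is *unambiguous* if $\sigma\pi\notin\Pi$ whenever $\pi\in\Pi$ and $\sigma\neq\mathrm{id}$.

Clearly $d(\Pi)\ge1$, and a set of finite degree is unambiguous. Three examples show the range of the definition.

1. Suppose every prior in $\Pi$ satisfies $\pi(1)>\dots>\pi(C)$. By the rearrangement inequality, $H(\pi)=\sum_x(C+1-x)\pi(x)$ orients $\Pi$, so $d(\Pi)=1$. After ordering the outcomes, this includes any known prior with distinct entries.
2. Every compact unambiguous set has finite degree. Indeed, $\Pi$ and $\bigcup_{\sigma\ne\mathrm{id}}\sigma\Pi$ are disjoint compact sets, so the Weierstrass theorem gives a polynomial that separates them.
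3. Let $C=2$ and $v=\pi(1)-\pi(2)$. Let $\Pi_n$ consist of the priors with $v=(-1)^l/(l+1)$ for $l=1,\dots,n$. Then $H$ orients $\Pi_n$ exactly when the odd polynomial $H(\pi)-H(\sigma\pi)$ in $v$ has sign $(-1)^l$ at $1/(l+1)$ for each $l$. Counting roots gives $d(\Pi_n)=2n-1$. Thus $\bigcup_n\Pi_n$ is unambiguous but has infinite degree.

*2.2.3 Design goal.*

**Definition 2.2.** A mechanism is an *exact dominant truth serum for $\Pi$* if the following hold for every $\pi\in\Pi$, all informative signals and every agent.

1. Truthful reporting maximizes his expected payment against all strategies of the other agents.
2. When the others are truthful, every non-truthful strategy earns strictly less.

Our lower bounds use only these two conditions. Our mechanisms satisfy a stronger form of the second.

## 3 SCORING WITH TWO PEERS

This section identifies quantities that can be paid exactly. A *moment* is the expectation of a bounded function of the reports on one task.

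**Lemma 3.1.** *Every polynomial of degree at most $K$ in finitely many moments is the expectation of a bounded function of the reports on $K$ tasks.*

*Proof.* In each monomial, evaluate the factors on distinct tasks and multiply. The tasks are independent and identically distributed. □

Fix an agent $i$ and drop his index. Let $m_x=\mathbb E[a\mid y=x]$ be his mean report on outcome $x$. For two other agents $j\ne k$, define the matrices of moments
$$M=\mathbb E[a_ja_k^\top],\qquad M_z=\mathbb E[a(z)\,a_ja_k^\top]\quad(z\in[C]),$$
and put $\omega_{jk}=(\det M)^4$. We write $\operatorname{adj}$ for the adjugate.

**Lemma 3.2.** *We have $\omega_{jk}>0$ exactly when both $j$ and $k$ report informatively. For all $z_1,\dots,z_4\in[C]$,*
$$\mathbf 1^\top M_{z_1}\operatorname{adj}(M)M_{z_2}\operatorname{adj}(M)M_{z_3}\operatorname{adj}(M)M_{z_4}\mathbf 1=(\det M)^3\,\mathbb E\Big[\prod_{l=1}^4m_y(z_l)\Big].\tag{1}$$
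*Hence, for any polynomial $f$ of degree at most four, $\omega_{jk}\mathbb E[f(m_y)]$ is a polynomial of degree at most $4C+1$ in moments, depending linearly on $f$.*

*Proof.* Let $D_z=\operatorname{diag}(m_1(z),\dots,m_C(z))$. Conditional independence gives
$$M=A_j\operatorname{diag}(\pi)A_k^\top,\qquad M_z=A_jD_z\operatorname{diag}(\pi)A_k^\top,$$
which proves the first claim.

If $A_j$ and $A_k$ are invertible, then $M_z\operatorname{adj}(M)=\det(M)A_jD_zA_j^{-1}$. The product in (1) telescopes, and (1) follows from $\mathbf 1^\top A_j=\mathbf 1^\top$ and $A_k^\top\mathbf 1=\mathbf 1$. In general, replace each of the two matrices $A$ by $(1-t)A+tI$ and let $t\downarrow0$.

The left side of (1) has degree $3C+1$, so its product with $\det M$ has degree $4C+1$. Since $\mathbf 1^\top m_y=1$, every $f$ can be written as a homogeneous quartic on $\Delta$. □

The quantities $\mathbb E[f(m_y)]$ do not reveal which outcome produced which mean report. The next section supplies that information.

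## 4 EXACT DOMINANT TRUTH SERUM

Let $H$ orient $\Pi$ and have degree $d=d(\Pi)$. After adding a constant, assume $H\ge1$ on $\Delta$. Let $B\ge1$ bound the absolute values of $H$ and of its first and second partial derivatives on $\Delta$. Put $\lambda=100BC^5$.

### 4.1 Reference labels

Let $G=\mathbb E[aa^\top]$, $\delta=\det G$ and $\mu=G\mathbf 1=\mathbb E[a]$. If $\delta>0$, then $\mu(z)\ge G_{zz}>0$, and we define
$$w_x=G^{-1}m_x,\qquad u_x=\operatorname{diag}(\mu)\,w_x.$$
We call $u_x$ the *reference label* of outcome $x$. Since $G^{-1}\mu=\mathbf 1$,
$$\mathbf 1^\top u_x=1,\qquad \mathbb E[u_y]=\mu.\tag{2}$$
A truthful agent has $\mu=\pi$ and $\pi(x)m_x=Ge_x$. For him,
$$w_x=e_x/\pi(x),\qquad u_x=e_x.\tag{3}$$

We will penalize labels that are far from a vertex. The following lemma shows that a quartic penalty controls this distance, even relative to small entries of $\mu$.

**Lemma 4.1.** *Let $\mu\in\Delta$ be positive, let $\mathbf 1^\top u=1$, and put $w(z)=u(z)/\mu(z)$. Let $t$ index a largest coordinate of $u$, and put $r=u-e_t$. Then*
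$$(1+\|r\|^2)\sum_z\frac{r(z)^2}{\mu(z)^2}\le2C^3\sum_zw(z)^2\|u-e_z\|^2.$$

We also need a global bound on the linearization of a determinant.

**Lemma 4.2.** *Every real $C\times C$ matrix $X$ satisfies*
$$1+8\operatorname{tr}X\le\det(I+X)^8+20C\|X\|^2.$$

Both lemmas are proved in the Appendix.

### 4.2 The score

Let $\phi(s)=3s^2-2s^3$. It fixes $0$ and $1$ and has derivative zero at both. For a matrix $G$ and a vector $m$, write $\delta=\det G$, $\mu=G\mathbf 1$, $w=G^{-1}m$ and $u=\operatorname{diag}(\mu)w$. Define
$$\begin{aligned}
R(G,m)&=H(\mu)+\sum_z\partial_zH(\mu)\big(\phi(u(z))-\mu(z)\big)+8H(\mu)\Big(\sum_z\phi(u(z))w(z)-C\Big),\\
D(G,m)&=\sum_zw(z)^2\|u-e_z\|^2,\\
\Phi(G,m)&=\delta^4\big(R(G,m)-\lambda D(G,m)\big).
\end{aligned}$$
Both $R$ and $D$ have degree at most four in $w$, and $\delta w=\operatorname{adj}(G)m$. Thus $\Phi$ is a polynomial in $(G,m)$ of degree at most four in $m$. This polynomial also defines $\Phi$ when $\delta=0$.

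The first term of $R$ rewards the correct naming of outcomes. The second cancels the first-order gain from shifting $\mu$, and the third cancels the first-order gain from inflating $\delta^4$. The penalty $D$ absorbs all higher-order gains.

The agent's *score* is $V=\mathbb E[\Phi(G,m_y)]$. It does not depend on the other agents.

**Theorem 4.3.** *For every $\pi\in\Pi$ and every strategy,*
$$V\le H(\pi)(\delta^*)^4,$$
*with equality if and only if the strategy is truthful.*

*Proof.* For the truthful strategy, (3) gives $D(G,m_y)=0$, $\mathbb E[\phi(u_y(z))]=\pi(z)$ and $\sum_z\mathbb E[\phi(u_y(z))w_y(z)]=C$. Hence $V=H(\pi)(\delta^*)^4>0$.

Now take any strategy. If $\delta=0$, only the terms of degree four in $w$ survive. With $v=\operatorname{adj}(G)m$, they give
$$\Phi(G,m)=-16H(\mu)\sum_z\mu(z)^3v(z)^4-\lambda\|v\|^2\|\operatorname{diag}(\mu)v\|^2\le0.$$
We may therefore assume $\delta>0$.

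*Step 1: round the labels.* Let $\tau(x)$ index a largest coordinate of $u_x$. The map $\tau$ need not be a permutation. Let $T$ be the matrix with $Te_x=e_{\tau(x)}$, and put
$$r_x=u_x-e_{\tau(x)},\qquad \pi'=T\pi,\qquad J=\mathbb E[w_ye_{\tau(y)}^\top],\qquad X=J-I.$$
Write $\bar D=\mathbb E[D(G,m_y)]$. By (2) and Lemma 4.1,
$$\eta:=\mathbb E\Big[(1+\|r_y\|^2)\sum_z\frac{r_y(z)^2}{\mu(z)^2}\Big]\le2C^3\bar D.\tag{4}$$
By (2) we also have $\pi'-\mu=-\mathbb E[r_y]$. Substituting $w_y(z)=(1\{\tau(y)=z\}+r_y(z))/\mu(z)$ into $J$ then yields
$$X_{zz'}=\mathbb E\Big[\frac{r_y(z)}{\mu(z)}\big(1\{\tau(y)=z'\}-1\{z=z'\}\big)\Big].$$
In particular $|X_{zz'}|\le\mathbb E|r_y(z)|/\mu(z)$. The Cauchy–Schwarz inequality gives
$$\|\pi'-\mu\|_1\le\sqrt{C\eta},\qquad|\operatorname{tr}X|\le\sqrt{C\eta},\qquad\|X\|^2\le C\eta.\tag{5}$$

*Step 2: bound the reward.* For $b\in\{0,1\}$ and real $s$, we have $|\phi(b+s)-b|\le s^2(3+2|s|)$. Moreover $\max\{1,|w_y(z)|\}\le(1+\|r_y\|)/\mu(z)^2$, and $(3+2s)(1+s)\le6(1+s^2)$. Therefore
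$$\mathbb E\sum_z\big|\phi(u_y(z))-1\{\tau(y)=z\}\big|\max\{1,|w_y(z)|\}\le6\eta.$$
In $\bar R=\mathbb E[R(G,m_y)]$, replace each $\phi(u_y(z))$ by $1\{\tau(y)=z\}$. This changes $\bar R$ by at most $(B+8B)\cdot6\eta$, so
$$\bar R\le H(\mu)+\nabla H(\mu)\cdot(\pi'-\mu)+8H(\mu)\operatorname{tr}X+54B\eta.$$
By Taylor's theorem on $\Delta$ and (5), the first two terms sum to at most $H(\pi')+BC\eta$. Also $|H(\mu)-H(\pi')|\,|\operatorname{tr}X|\le BC\eta$. Lemma 4.2 now gives
$$\begin{aligned}
\bar R&\le H(\pi')(1+8\operatorname{tr}X)+(54+9C)B\eta\\
&\le H(\pi')(\det J)^8+(54+9C+20C^2)B\eta.
\end{aligned}$$
The last term is at most $40BC^2\eta$, which is at most $80BC^5\bar D$ by (4). By the choice of $\lambda$,
$$V\le H(\pi')\big(\delta(\det J)^2\big)^4-\delta^4\bar D.\tag{6}$$

*Step 3: compare with the agent's information.* Since $\mathbb E[e_y\mid s,a]=p$, we have $GJ=\mathbb E[ae_{\tau(y)}^\top]=\mathbb E[a(Tp)^\top]$. Consequently
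$$TG^*T^\top-J^\top GJ=\mathbb E\big[(Tp-J^\top a)(Tp-J^\top a)^\top\big]\succeq0.\tag{7}$$
The determinant is monotone on positive semidefinite matrices, so $\delta(\det J)^2\le(\det T)^2\delta^*$.

If $\tau$ is not a permutation, then $\det T=0$ and (6) gives $V\le0$. If $\tau$ is a permutation, then (6) gives $V\le H(T\pi)(\delta^*)^4$. Since $H$ orients $\Pi$, this is at most $H(\pi)(\delta^*)^4$, and strictly less unless $T=I$.

*Step 4: the case of equality.* Equality forces $T=I$, $\bar D=0$ and $\delta(\det J)^2=\delta^*$. By (4) and (5), $J=I$. Then (7) reads
$$G^*-G=\mathbb E[(p-a)(p-a)^\top].$$
Here $G^*\succeq G\succ0$ and $\det G^*=\det G$, so $G^*=G$. Thus $a=p$ almost surely. □

### 4.3 Truthful prediction is exactly dominant

> **Mechanism 1** Exact Dominant Truth Serum
>
> 1. Collect every agent's reports on $K=8C+d$ tasks.
> 2. For each agent $i$ and each pair $\{j,k\}$ of other agents, use Lemma 3.2 to write $\omega_{jk}V_i$ as a polynomial in moments.
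> 3. Pay agent $i$ the sum of the estimators that Lemma 3.1 gives for these polynomials.

**Theorem 4.4.** *Let $C\ge2$, $N\ge3$ and $d=d(\Pi)<\infty$. Mechanism 1 is an exact dominant truth serum for $\Pi$ with $8C+d$ tasks and bounded payments. Truthful reporting is an agent's unique best response whenever at least two other agents report informatively.*

*Proof.* We first count degrees. As functions of $G$, the quantities $\delta,\mu,w,u$ are homogeneous of degrees $C,1,-1,0$.

The terms of $\Phi$ that involve $m$ thus have degree at most $4C+d-1$ in $G$. By Lemma 3.2, their contribution to $\omega_{jk}V_i$ has degree at most $(4C+d-1)+(4C+1)=8C+d$. The remaining terms have degree at most $4C+d$ in $G$ and are simply multiplied by $\omega_{jk}$, which has degree $4C$. Hence Lemma 3.1 applies with $K=8C+d$. All coefficients depend only on $C$ and $H$.

Agent $i$'s expected payment is
$$\Big(\sum_{\{j,k\}\not\ni i}\omega_{jk}\Big)V_i.\tag{8}$$
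The first factor is nonnegative and does not depend on his strategy. It is positive when two other agents report informatively. Theorem 4.3 completes the proof. □

**Remark 1.** *A positive affine rescaling puts all payments in $[0,1]$. The mechanism depends on $\Pi$ only through $H$, so a single mechanism serves all priors with $\pi(1)>\dots>\pi(C)$. It needs no lower bound on the entries of $\pi$, on their gaps, or on any agent's informativeness.*

### 4.4 Other equilibria

**Corollary 4.5.** *In every non-truthful equilibrium of Mechanism 1, at most one agent reports informatively, and every agent earns strictly less than in the truthful equilibrium.*

*Proof.* Suppose $j$ and $k$ report informatively in an equilibrium. By Theorem 4.4, every other agent is truthful and hence reports informatively. Then $j$ and $k$ each have two informative peers, so they are truthful too.

If at most one agent reports informatively, (8) is zero for everyone. In the truthful equilibrium it is positive for everyone. □

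## 5 LOWER BOUNDS

The next theorem shows that Theorem 4.4 covers every feasible $\Pi$ and uses the fewest agents. Its number of tasks is optimal up to an absolute constant factor.

**Theorem 5.1.** *Every exact dominant truth serum for $\Pi$ satisfies (1) $N\ge3$, (2) $K\ge d(\Pi)$, and (3) $K\ge C/2$.*

*Proof.* (1) Suppose $N=2$ and fix $\pi\in\Pi$. Let $y'$ equal $y$ with probability $1/2$, and otherwise be a fresh draw from $\pi$. The pair $(y,y')$ is exchangeable.

In one world, agent 1 observes $y'$, while agent 2 observes $y$ and truthfully reports $e_y$. In a second world, both observe $y$, and agent 2 generates $y'$ and reports $e_{y'}$. All these signals are informative. Agent 1's signal and agent 2's report have the same joint law in the two worlds.

The strategy $s\mapsto e_s$ is truthful for agent 1 in the second world, so it is a best response in both. In the first world his prediction is $(e_s+\pi)/2\neq e_s$. This contradicts strictness.

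(2) Let every agent observe $y$. For permutations $\sigma,\beta$ and a prior $\nu$, let $U(\nu;\sigma,\beta)$ be agent $i$'s expected payment when he reports $e_{\sigma(y)}$ and all others report $e_{\beta(y)}$. This is a polynomial of degree at most $K$ in $\nu$. Renaming the outcomes gives $U(\sigma\nu;\mathrm{id},\beta)=U(\nu;\sigma,\beta\sigma)$.

Put $H(\nu)=\sum_\beta U(\nu;\mathrm{id},\beta)$. For $\pi\in\Pi$ and $\sigma\ne\mathrm{id}$,
$$H(\pi)-H(\sigma\pi)=\sum_\beta\big(U(\pi;\mathrm{id},\beta)-U(\pi;\sigma,\beta)\big).$$
Every summand is nonnegative by dominance, and the one with $\beta=\mathrm{id}$ is positive by strictness. Hence $H$ orients $\Pi$.

Part (3) is proved in the Appendix. □

Our mechanism departs from the surrogate scoring approach, in which expected payments reproduce a given scoring rule. When the prior is unknown, that approach cannot be made exact.

**Proposition 5.2.** *Suppose $\Pi$ has nonempty interior in $\Delta$, and let $S:\Delta\times[C]\to\mathbb R$ be strictly proper. No mechanism with finitely many tasks and agents gives agent $i$ an expected payment of the form $\alpha\,\mathbb E[S(a_i,y)]+\beta$ for all $\pi\in\Pi$, all informative signals and all strategies, where $\alpha,\beta$ do not depend on his strategy and $\alpha\ne0$ when the others are truthful.*

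The proof is in the Appendix.

## 6 ONE ADDITIONAL REPORT

The task bounds of Section 5 concern mechanisms that collect only predictions. An agent who knows the prior and his own signal distribution also knows $G_i^*$. Suppose that, before seeing his signals, he announces a positive definite matrix $\Gamma$ with $\Gamma\mathbf 1\in\Pi$. Truthfulness now also requires $\Gamma=G_i^*$.

**Theorem 6.1.** *With announcements and $N\ge3$, an exact dominant truth serum for $\Pi$ exists if and only if $\Pi$ is unambiguous. In that case four tasks suffice, and truthfulness is the unique best response whenever two other agents report informatively.*

*Proof.* Suppose $\Pi$ is unambiguous. For a pair $j,k$ of other agents, put $L_z=\sum_{z'}(\Gamma^{-1})_{zz'}M_{z'}$ and
$$W=2\sum_z\langle L_z,M_z\rangle-\sum_{z,z'}G_{zz'}\langle L_z,L_{z'}\rangle-\sum_z\|L_z-L_z\mathbf 1\mathbf 1^\top L_z\|^2-\|G-\Gamma\|^2.$$
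For each $\Gamma$ this has degree at most four in moments. Pay its estimator from Lemma 3.1, summed over all pairs.

Define
$$\mathcal L(Y)=A_jYA_k^\top,\qquad n_z=\mathbb E[(\Gamma^{-1}a)(z)\,p],\qquad \hat p=\sum_za(z)n_z.$$
Then $M_z=\mathbb E[a(z)\mathcal L(\operatorname{diag}p)]$ and $L_z=\mathcal L(\operatorname{diag}n_z)$. Completing the square gives
$$W=\mathbb E\|\mathcal L(\operatorname{diag}p)\|^2-\mathbb E\|\mathcal L(\operatorname{diag}(\hat p-p))\|^2-\sum_z\|\mathcal L(\operatorname{diag}n_z-n_zn_z^\top)\|^2-\|G-\Gamma\|^2.$$
The first term does not depend on the agent's strategy. Under truthfulness, $n_z=e_z$ and the other terms vanish. This proves dominance.

If $A_j$ and $A_k$ are invertible, then $\mathcal L$ is injective. Any best response then satisfies $\hat p=p$ almost surely, $\operatorname{diag}n_z=n_zn_z^\top$ for every $z$, and $\Gamma=G$. The second condition makes each $n_z$ zero or a vertex. Since the values of $p$ span $\mathbb R^C$, the first condition forces the $n_z$ to be the $C$ distinct vertices. Hence $a=\sigma p$ for a permutation $\sigma$, and $\sigma\pi=G\mathbf 1=\Gamma\mathbf 1\in\Pi$. Thus $\sigma=\mathrm{id}$, so $a=p$ and $\Gamma=G^*$.

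Conversely, suppose $\pi,\sigma\pi\in\Pi$ with $\sigma\ne\mathrm{id}$. Let everyone observe $y\sim\pi$, and let the other agents be truthful. Keep their behavior fixed, but regard $\sigma(y)$ as the outcome, so that the prior is $\sigma\pi$. Dominance in this second world gives a best response that reports $e_{\sigma(y)}$. It is also a best response in the first world, contradicting strictness. □

## 7 DISCUSSIONS AND CONCLUDING REMARKS

*Quality of information.* By (8) and Theorem 4.3, a truthful agent earns an amount proportional to $(\delta^*)^4$. If a coarser signal gives the prediction $p'$, then $G^*-\mathbb E[p'p'^\top]=\mathbb E[(p-p')(p-p')^\top]$. So, given two informative peers, every loss of information that changes his predictions strictly lowers his pay. For $C=2$ we have $\delta^*=\operatorname{Var}(p(1))$, which is his expected gain in Brier score over reporting the prior.

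*Scope.* We treat predictions, not the elicitation of named signals. Dominance is within strategies that are applied separately and identically to each task, as in Liu et al. [2022] and Kong [2020]. We make no claim about the joint-task strategies studied by Frongillo [2026], or about conditionally correlated signals.

*Constants.* Our bounds leave the coefficient of $C$ between $1/2$ and $8$. We have also not optimized the strength of incentives. The determinants in (8) can be very small relative to the range of payments.

*Conclusion.* When only predictions are collected, exact dominance is possible precisely when a polynomial orients the designer's set of priors. Three agents are then necessary and sufficient, and the optimal number of tasks is $\Theta(C+d(\Pi))$.

## APPENDIX

### PROOF OF LEMMA 4.1

*Proof.* We compare the two sides term by term. Since $\|u-e_z\|^2=\|u\|^2-2u(z)+1$, the vertex $e_t$ is nearest to $u$.

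For $z\ne t$, this gives $\|u-e_z\|\ge\|r\|$ and $2\|u-e_z\|\ge\|e_z-e_t\|=\sqrt2$. Hence $1+\|r\|^2\le3\|u-e_z\|^2$. Since $r(z)/\mu(z)=w(z)$ and $3\le2C^3$, the inequality holds for the $z$-th terms.

For the remaining term, note that $u(t)\ge1/C$. Every coordinate of $u$ lies between $1-(C-1)u(t)$ and $u(t)$, so $\|u\|^2\le C^3u(t)^2$. Therefore
$$1+\|r\|^2\le2+C^3u(t)^2\le2C^3u(t)^2.$$
Multiplying by $r(t)^2/\mu(t)^2\le\|u-e_t\|^2/\mu(t)^2$ gives the inequality for the $t$-th terms. □

### PROOF OF LEMMA 4.2

*Proof.* If $\|X\|>1/2$, then
$$1+8\operatorname{tr}X\le(4+16\sqrt C)\|X\|^2\le20C\|X\|^2,$$
and $\det(I+X)^8\ge0$.

Otherwise the eigenvalues $\xi_l$ of $X$ satisfy $|\xi_l|\le1/2$, so $|\log(1+\xi_l)-\xi_l|\le|\xi_l|^2$. Schur's inequality gives $\sum_l|\xi_l|^2\le\|X\|^2$. Thus
$$\det(I+X)^8\ge\exp(8\operatorname{tr}X-8\|X\|^2)\ge1+8\operatorname{tr}X-8\|X\|^2.\qquad\square$$

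### PROOF OF THEOREM 5.1(3)

We begin with an interpolation fact.

**Lemma A.1.** *Let $c\in\mathbb R^C$ and let $t_1,\dots,t_n$ be nonzero. Let $f$ be a polynomial of degree at most $n$ on the hyperplane $\mathbf 1^\top v=\mathbf 1^\top c+\sum_lt_l$. If $f(c+\sum_lt_le_{z_l})=0$ for all $z_1,\dots,z_n\in[C]$, then $f=0$ on that hyperplane.*

*Proof.* Suppose $f\ne0$ has degree $h\le n$. Clearly $h\ge1$. Its mixed difference at $c+\sum_lt_le_1$ in the directions $t_l(e_{z_l}-e_1)$, $l\le h$, is zero by hypothesis. This difference equals $h!\prod_{l\le h}t_l$ times the symmetric multilinear form of the leading part of $f$, evaluated at $(e_{z_l}-e_1)_{l\le h}$. The vectors $e_z-e_1$ span the directions of the hyperplane. Hence the leading part vanishes, a contradiction. □

*Proof of Theorem 5.1(3).* Suppose $2K+1\le C$. Fix $\pi\in\Pi$ and an agent $i$. All other agents observe $y$ and report $e_{\tau(y)}$ for a common map $\tau:[C]\to[C]$. Let $T$ be its matrix.

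*A family of signals.* Let $Z=\{v:\mathbf 1^\top v=0\}$. Call $b=(b_1,\dots,b_{C-1})\in Z^{C-1}$ *admissible* if it is a basis of $Z$ and $|b_l(x)|<\pi(x)/2$ for all $l,x$. The admissible $b$ form a nonempty bounded open set.

For an admissible $b$ and a positive probability vector $\theta$ on $[C-1]$, give agent $i$ a signal in $[C-1]\times\{+,-\}$ with
$$\Pr[s=(l,\pm),\,y=x]=\theta_l\big(\pi(x)/2\pm b_l(x)\big).$$
His predictions are $\pi\pm2b_l$. They span $\mathbb R^C$ and do not depend on $\theta$.

Put $\alpha(b,\tau)=(\alpha_0,\dots,\alpha_{C-1})=(T\pi,Tb_1,\dots,Tb_{C-1})$. This is a point of the affine space $\mathcal A=\{v:\mathbf 1^\top v=1\}\times Z^{C-1}$. On one task, he sees $(l,\pm)$ and the others report $e_z$ with probability $\theta_l(\alpha_0(z)/2\pm\alpha_l(z))$.

Suppose he reports $\pi\pm2b'_l$ for an admissible $b'$. His expected payment is then $F_{b'}(\theta,\alpha(b,\tau))$, for a function $F_{b'}$ that does not depend on $b$ or $\tau$. It belongs to the finite-dimensional space $\mathcal W$ of functions
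$$F(\theta,\alpha)=\sum_{k_1+\dots+k_{C-1}=K}\theta^kf_k(\alpha),$$
where $f_k$ is a polynomial on $\mathcal A$ of degree at most $K$ in $\alpha_0$ and at most $k_l$ in $\alpha_l$ for $l\ge1$.

*Claim.* For some admissible $b$, the only $F\in\mathcal W$ with $F(\theta,\alpha(b,\tau))=0$ for all $\theta,\tau$ is $F=0$.

The monomials $\theta^k$ are linearly independent on the open simplex. It therefore suffices that each evaluation map $f_k\mapsto(f_k(\alpha(b,\tau)))_\tau$ be injective. The matrix of this map is polynomial in $b$. If it is injective for one $b\in Z^{C-1}$, admissible or not, then it is injective outside a proper algebraic subset. There are finitely many $k$, so it is enough to find one such $b$ for each $k$.

Given $k$, choose disjoint subsets $Q_0,Q_1,\dots,Q_{C-1},\{x_0\}$ of $[C]$ with $|Q_0|=K$ and $|Q_l|=k_l$. This is possible because $2K+1\le C$. Put $b_l=\sum_{x\in Q_l}(e_x-e_{x_0})$, and suppose all evaluations of $f_k$ vanish.

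Varying $\tau$ on $Q_0$ changes only $\alpha_0$. By Lemma A.1, $f_k(\alpha_0,Tb_1,\dots,Tb_{C-1})=0$ for every $\tau$ and every $\alpha_0$ in its hyperplane. Now fix $\alpha_0$ and $\tau(x_0)$. Each $Tb_l$ depends only on the restriction of $\tau$ to $Q_l$. Applying Lemma A.1 to $\alpha_1,\dots,\alpha_{C-1}$ in turn gives $f_k=0$. This proves the claim.

*A costless misreport.* Take $b$ from the claim. Then
$$\|F\|_b=\sup_{\theta,\tau}|F(\theta,\alpha(b,\tau))|$$
is a norm on $\mathcal W$. Since $\mathcal W$ is a finite-dimensional space of polynomials, there is a constant $L$ such that
$$|F(\theta,\alpha(b',\tau))-F(\theta,\alpha(b,\tau))|\le L\|b'-b\|\,\|F\|_b$$
for all $F\in\mathcal W$, all admissible $b'$ and all $\theta,\tau$.

Choose an admissible $b'\ne b$ with $L\|b'-b\|<1$, and let $F=F_{b'}-F_b$. Dominance for the signals given by $b$ and by $b'$ yields
$$F(\theta,\alpha(b,\tau))\le0\le F(\theta,\alpha(b',\tau))\qquad\text{for all }\theta,\tau.$$
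Hence $\|F\|_b\le L\|b'-b\|\,\|F\|_b$, so $F=0$. For $\tau=\mathrm{id}$ the other agents are truthful, yet an agent whose predictions are $\pi\pm2b_l$ loses nothing by reporting $\pi\pm2b'_l$. This contradicts strictness. □

### PROOF OF PROPOSITION 5.2

*Proof.* Suppose such a mechanism exists. Let everyone observe $y$, and let $\sigma$ exchange outcomes 1 and 2. Fix $a_0\in\Delta$ and put $h_x(a)=S(a,x)-S(a_0,x)$.

Let the prior be $\nu$ and let the other agents report $e_{\sigma(y)}$. Starting from the strategy that always reports $a_0$, let $g(\nu,a)$ be agent $i$'s gain from reporting $a$ instead on outcome 2. This is a polynomial in $\nu$. For $\nu\in\Pi$, the function $g(\nu,\cdot)$ is a multiple of $h_2$, so
$$g(\nu,a)h_2(a')=g(\nu,a')h_2(a)\qquad\text{for all }a,a'.$$
Since $\Pi$ has nonempty interior, this identity holds for every $\nu\in\Delta$.

Take $\nu=\sigma\pi$ with $\pi\in\Pi$. After renaming the outcomes, the prior is $\pi$, the others are truthful, and the report is changed on outcome 1. Hence $g(\sigma\pi,a)=\alpha\pi(1)h_1(a)$ with $\alpha\ne0$. It follows that $h_1$ and $h_2$ are multiples of a single function $h$.

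For a belief supported on $\{1,2\}$, the expected score of a report $a$ is therefore a constant plus $c\,h(a)$, for some real $c$. Its set of maximizers depends only on the sign of $c$. There are infinitely many such beliefs, so $S$ is not strictly proper, a contradiction. □
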